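# ON LOCAL SMOOTHING WITH A CROSS-VALIDATED FIELD OF BANDWIDTH MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that one minimization of a cross-validation criterion can choose the size, shape and orientation of a kernel at every point of $\mathbb R^d$. The criterion is truncated and lightly penalized, and the density is assumed only to have a known upper bound. We compare the resulting $L^2$ risk with that of any slowly varying field of bandwidth matrices which covers the support and is of polynomial size at some point. The excess is at most an arbitrarily small multiple of that field's usual bias–variance bound, plus $O(n^{-1}\log n)$. For log-concave densities with bounded height and second moment, the same estimator attains, up to a constant and that remainder, a bias–variance bound minimized over all matrices separately at each point. It is also rate minimax for this class in every dimension. The rate is $n^{-4/5}$ for $d=1$, $n^{-2/3}(\log n)^{1/3}$ for $d=2$, and $n^{-2/(d+1)}$ for $d\ge3$.

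**KEY WORDS AND PHRASES.** Adaptive smoothing, bandwidth matrix, cross-validation, density estimation, local smoothing, log-concavity, minimax rate, oracle inequality.

**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62G20, 52A41.

**SHORT TITLE.** Fields of bandwidth matrices.

## 1. Introduction.

Fan, Hall, Martin and Patil (1993) proposed choosing a whole bandwidth function by a single cross-validation. They wanted a kernel estimator that follows the gradual changes in a smooth curve as well as its irregular features. Their theorem treats smooth univariate densities, and smooth bandwidth functions whose order of magnitude is fixed in advance.

In several dimensions, local adaptation is a question of geometry. Near a curved edge, or near the boundary of a convex support, a good window is long and thin, and it turns as one moves. The object to be chosen is then a field of bandwidth matrices, that is, a Riemannian metric. We show that cross-validation can choose it without a logarithmic factor in the risk, provided the field changes little across its own windows. We then show that for log-concave densities the locally best windows have this property automatically, once they are shrunk by a constant factor. Thus a kernel estimator which makes no use of log-concavity is rate minimax for that class.

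Earlier theory for cross-validation includes Stone (1984) for constant bandwidths, and Lerasle, Magalhães and Reynaud-Bouret (2016) for finite families of kernels. Terrell and Scott (1992) calculated the best local bandwidth matrix for a known smooth density. Data-driven local rules were given by Lepski, Mammen and Spokoiny (1997) for scalar bandwidths, and by Kerkyacharian, Lepski and Picard (2001) and Lepski (2015) for windows parallel to the axes. The rule of Goldenshluger and Lepski (2008) admits rotations, but its bound involves the bias of a kernel averaged over all competing windows. Devroye and Lugosi (2000) proved that unrestricted bandwidth functions cannot be tuned optimally in $L^1$.

For log-concave densities under squared Hellinger loss, Kim and Samworth (2016) proved the lower bounds $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$. They showed that maximum likelihood attains the first, and attains the second up to a factor $\log n$ when $d=2,3$. Kur, Dagan and Rakhlin (2019) treated $d\ge4$, again up to a logarithmic factor. Our upper bounds concern $L^2$ loss, which is weaker on bounded densities, and they are of exact order. To our knowledge the planar rate is new. Its lower bound holds for Hellinger loss as well.

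Section 2 defines the fields with which we compete. Section 3 gives the method and the main theorem, Section 4 draws consequences, and Section 5 contains the proofs.

## 2. Bandwidth matrices and adaptive smoothing.

### 2.1. Definition of the kernel estimators.

Let $X_1,\dots,X_n$ be a random sample from a density $f\le B$ on $\mathbb R^d$, where $B\ge1$ is known. Write $\mathbb B$ for the closed unit ball, $|E|$ for the volume of a set, and $|H|$ and $\|H\|$ for the absolute determinant and operator norm of a matrix. We assume that, for some $r\ge2$,

$$
\begin{gathered}
K\text{ is Lipschitz, spherically symmetric and zero outside }\mathbb B,\\
\textstyle\int Kp=p(0)\text{ for every polynomial }p\text{ of degree less than }r.
\end{gathered}\tag{2.1}
$$

Positive constants $c,C$ depend only on $d,K,r,B$, unless we say otherwise.

For a nonsingular matrix $H$, put $K_H(z)=|H|^{-1}K(H^{-1}z)$ and

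$$
\hat f_H(x)=n^{-1}\sum_iK_H(x-X_i),\qquad \mathrm{MSE}(x,H)=E\{\hat f_H(x)-f(x)\}^2 .
$$

We call $x+H\mathbb B$ the window at $x$. Define

$$
\omega(x,H)=\inf_{\deg p<r}\Big\{|f(x)-p(x)|+\int_{2\mathbb B}|(f-p)(x+Hu)|\,du\Big\},
$$

$$
U(x,H)=\omega(x,H)^2+(n|H|)^{-1}.
$$

The bias is at most $C\omega$ in absolute value, so $\mathrm{MSE}\le CU$. This is the usual bias–variance bound, in a form that needs no derivatives.

### 2.2. Slowly varying fields.

Two bandwidth matrices are compared through

$$
\Delta(H,H')=\log\max\big(\|H^{-1}H'\|,\ \|H'^{-1}H\|\big).
$$

This is the least $\eta$ for which $e^{-\eta}H\mathbb B\subset H'\mathbb B\subset e^{\eta}H\mathbb B$.

Let $R$ be large. An *$R$-slow field* $(A,V,H)$ consists of Borel sets $A\subset V$, with $A$ connected, and a measurable field $H$ of nonsingular matrices on $V$, subject to two conditions. First,

$$
y\in V\ \text{ and }\ \Delta\{H(x),H(y)\}\le R^{-1}\quad\text{whenever }x\in A,\ y\in x+3RH(x)\mathbb B. \tag{2.2}
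$$

Secondly,

$$
|x_0|,\ \|H(x_0)\|,\ \|H(x_0)^{-1}\|\le n^2\quad\text{for some }x_0\in A. \tag{2.3}
$$

The set $A$ is where we wish to smooth, and $V$ adds a margin to it.

Condition (2.2) is affine invariant. It permits the size and eccentricity of the windows to change by powers of $n$ across $A$. It is a version of the slow variation of Hörmander (1979), and is related to the graded metrics of Mirebeau (2010). The value of $R$ affects only constants: if, for some $L\ge1$,

$$
\Delta\{G(x),G(x+G(x)u)\}\le L|u|\quad\text{for }|u|\le L^{-1}, \tag{2.4}
$$

then $H=G/(3LR^2)$ satisfies the inequality in (2.2).

## 3. Adaptive choice of the field.

Ellipsoids are not nested, and the grid on which a field should be discretized depends on the field itself. We therefore describe each part of a field in the coordinates of a neighbouring part.

A *root* is a pair $(z,Q)$, consisting of a vector and a nonsingular matrix, with entries in $(dn^3)^{-1}\mathbb Z$ and with $|z|,\|Q\|\le n^3$. A *move* is a pair $(a,M)$ with entries in $(dR)^{-1}\mathbb Z$ and with $|a|,\|M\|,\|M^{-1}\|\le2$. A *patchwork* $\pi$ of size $N=N(\pi)\le n$ is a sequence $(z_i,Q_i)$, $1\le i\le N$, with the following properties.

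(a) $(z_1,Q_1)$ is a root.

(b) For $i\ge2$, $(z_i,Q_i)=(z_j+Q_ja,\,Q_jM)$ for some move $(a,M)$, where $j=j(i)<i$ is nondecreasing in $i$.

(c) If $z_i+2Q_i\mathbb B$ meets $z_j+2Q_j\mathbb B$, then $\Delta(Q_i,Q_j)\le1$.

The empty patchwork is allowed. Let $S$ be the union of the patches $z_i+Q_i\mathbb B$. For $x\in S$ put $H_\pi(x)=Q_i/R$, where $i$ is the first patch containing $x$.

Let $[\,\cdot\,]$ denote truncation to the interval $[-B^*,B^*]$, where $B^*=2\cdot20^dB\,|\mathbb B|\sup|K|$. Put

$$
\tilde f_\pi(x)=[\hat f_{H_\pi(x)}(x)]\ \text{ for }x\in S,\qquad \tilde f_\pi(x)=0\ \text{ otherwise.}
$$

Define $\tilde f_\pi^{-i}$ in the same way, omitting $X_i$ but keeping the divisor $n$. Let

$$
\mathrm{CV}(\pi)=\int\tilde f_\pi^2-2n^{-1}\sum_i\tilde f^{-i}_\pi(X_i),\qquad \mathrm{pen}(\pi)=R^{d-1/3}N(\pi)/n .
$$

Our estimator is $\hat f=\tilde f_{\hat\pi}$, where $\hat\pi$ minimizes $\mathrm{CV}+\mathrm{pen}$. A patch has the volume of $R^d$ windows, so the penalty is only $R^{-1/3}/n$ per window.

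**THEOREM 1.** *Assume (2.1). There are constants $R_0$ and $C$ such that, for $R_0\le R\le n/2$, every density $f\le B$ and every $R$-slow field $(A,V,H)$,*

$$
\begin{aligned}
E\int(\hat f-f)^2\le{}&\int_V\mathrm{MSE}\{x,H(x)\}\,dx+CR^{-1/3}\int_VU\{x,H(x)\}\,dx\\
&+2\int_{A^c}f^2+CR^{1/3}\,\frac{\log n}{n}.
\end{aligned}\tag{3.1}
$$

Two facts confine the logarithm to the last term. First, only the root needs order $\log n$ bits to describe, since each later patch needs order $\log R$ and rounding errors do not accumulate. Secondly, the truncated criterion is well behaved even for windows holding a bounded number of observations, and such windows are needed at a discontinuity. Description lengths are used here as in Barron, Birgé and Massart (1999). The saving from coding along a tree is familiar for fixed dyadic systems; see Cohen, Dahmen, Daubechies and DeVore (2001).

The set of patchworks is finite but exponentially large. We do not claim an efficient algorithm for the minimization, nor a practical value of $R_0$.

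## 4. Consequences for particular densities.

### 4.1. Log-concave densities.

Let $\mathcal L$ be the class of log-concave densities with $f\le B$ and $\int|x|^2f\le B$. We use the version of $f$ for which $\{f>0\}$ is open. Where $f(x)>0$, put

$$
\kappa(x,u)=\frac{f(x)}{f(x+u)}+\frac{f(x)}{f(x-u)}-2,\qquad \kappa(x,H)=\sup_{u\in H\mathbb B}\kappa(x,u).
$$

We show at (5.9) that the bias of $\hat f_H(x)$ is at most $Cf(x)\kappa(x,H)$ when $\kappa(x,H)\le1$. If $f=e^{-\phi}$ is smooth, then $\kappa(x,u)\approx(u\cdot\nabla\phi)^2+u^T\nabla^2\phi\,u$. Thus $\kappa$ adds the absolute values of the two terms of $u^T\nabla^2f\,u/f$. Define

$$
\rho(x)=\min\Big[f(x)^2,\ \inf_H\big\{f(x)^2\kappa(x,H)^2+(n|H|)^{-1}\big\}\Big],
$$

with $\rho=0$ where $f=0$. This is the bound available to an oracle who, separately at each point, either chooses a bandwidth matrix or reports zero. No regularity is imposed on those choices.

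**THEOREM 2.** *Assume (2.1) and fix $R\ge R_0$. There is a constant $C_R$ such that, for every $f\in\mathcal L$ and $n\ge2R$,*

$$
E\int(\hat f-f)^2\le C_R\Big(\int\rho+\frac{\log n}{n}\Big).
$$

For example, let $f\in\mathcal L$ be uniform on a fixed polytope, and divide the polytope into simplices. At a point with barycentric coordinates $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_d>0$ there is a window with $\kappa=0$ and volume of order $\lambda_1\cdots\lambda_d$. The risk is therefore $O\{n^{-1}(\log n)^d\}$, in every dimension. Feng, Guntuboyina, Kim and Samworth (2021) established adaptation of this kind for maximum likelihood when $d=2,3$.

For the worst case over $\mathcal L$, define

$$
r_n=\begin{cases}n^{-4/5},&d=1,\\ n^{-2/3}(\log n)^{1/3},&d=2,\\ n^{-2/(d+1)},&d\ge3.\end{cases}
$$

**THEOREM 3.** *Under the conditions of Theorem 2,*

$$
\sup_{f\in\mathcal L}E\int(\hat f-f)^2\le C_R\,r_n .
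$$

*Conversely, if $B$ exceeds a constant depending on $d$, and $n$ is large, then every estimator $\check f$ satisfies $\sup_{f\in\mathcal L}E\int(\check f-f)^2\ge c\,r_n$.*

For $\check f\ge0$ we have $\int\{\min(\check f,B)-f\}^2\le4B\int(\check f^{1/2}-f^{1/2})^2$. Hence a factor of at least $(\log n)^{1/3}$ is unavoidable in the plane under Hellinger loss too.

### 4.2. Smooth densities and curved edges.

Take $K\ge0$ and $r=2$, and put $\mu_2=\int u_1^2K$. When $H=n^{-1/(d+4)}G$, the asymptotic mean squared error at $x$ is $n^{-4/(d+4)}a(x,G)$, where

$$
a(x,G)=\tfrac14\mu_2^2\big[\mathrm{tr}\{G^T\nabla^2f(x)G\}\big]^2+|G|^{-1}f(x)\int K^2 .
$$

The infimum over $G$ is a constant multiple of $f^{4/(d+4)}|\det\nabla^2f|^{2/(d+4)}$ where the Hessian is definite, and is zero elsewhere (Terrell and Scott 1992).

**THEOREM 4.** *Assume (2.1) with $K\ge0$ and $r=2$, and let $f\le B$ be a fixed density.*

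*(a) If $f$ is $C^2$ on $\mathbb R^d$ and compactly supported, then*

$$
\limsup_{R\to\infty}\ \limsup_{n\to\infty}\ n^{4/(d+4)}E\int(\hat f-f)^2\le\int\inf_Ga(x,G)\,dx .
$$

*The same bound holds for the upper limit in $n$ when $R=\log n$.*

*(b) Let $d\ge2$ and $f=f_0+f_1I(\psi>0)$. Suppose that $f_0,f_1,\psi$ are $C^2$, that $f_0,f_1$ are compactly supported, and that $\nabla\psi\ne0$ where $\psi=0$. Then, for fixed $R\ge R_0$,*

$$
E\int(\hat f-f)^2=O(n^{-2/(d+1)}).
$$

The rate in (b) is the classical one for twice differentiable edges (Korostelev and Tsybakov 1993). One fixed large $R$ gives the rates of Theorems 3 and 4(b), and also comes as close as desired to the constant in (a) for a given smooth density.

## 5. Proofs.

### 5.1. Proof of Theorem 1.

We may assume that $\int_VU<\infty$. Put $\theta=R^{-1/3}$, and take $R_0$ large enough for each step below.

*Step (i). Approximating a field by a patchwork.* We construct $\pi$ such that

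$$
A\subset S\subset V,\qquad \Delta(H_\pi,H)\le3/R\ \text{ on }S,\qquad R^dN\le C\int_V|H|^{-1}. \tag{5.1}
$$

For the moment we ignore the restriction $N\le n$.

Put $G=RH$. Choose a maximal family of points $x_1=x_0,x_2,\dots,x_N$ of $A$ for which the sets $x_i+\frac14G_i\mathbb B$ are disjoint, where $G_i=G(x_i)$. By (2.2), each of these sets contributes at least $cR^d$ to $\int_V|H|^{-1}$. This gives the bound on $N$.

If $x\in A$, then $x+\frac14G(x)\mathbb B$ meets some $x_i+\frac14G_i\mathbb B$. Applying (2.2) at a common point gives $\Delta\{G(x),G_i\}\le2/R$, so $x\in x_i+0.6\,G_i\mathbb B$. These finitely many closed sets cover the connected set $A$, and each meets $A$. Their intersection graph is therefore connected. Number its vertices by breadth-first search from $x_1$, so that the parent $j(i)$ is nondecreasing in $i$.

We now choose $(z_i,Q_i)$ inductively, so that

$$
|G_i^{-1}(z_i-x_i)|\le2/R,\qquad \Delta(Q_i,G_i)\le2/R. \tag{5.2}
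$$

For $i=1$, round $(x_1,G_1)$ to a root and use (2.3). Suppose that (5.2) holds for $j=j(i)$. Put

$$
a^*=Q_j^{-1}(x_i-z_j),\qquad M^*=Q_j^{-1}G_i .
$$

Since $i$ and $j$ are adjacent, $|a^*|\le1.5$ and $\|M^*\|,\|M^{*-1}\|\le e^{4/R}$. Rounding the entries gives a move $(a,M)$, with errors of norm at most $1/(2R)$. For the resulting patch,

$$
G_i^{-1}(z_i-x_i)=M^{*-1}(a-a^*),\qquad G_i^{-1}Q_i=I+M^{*-1}(M-M^*),
$$

and (5.2) follows for $i$.

By (5.2),

$$
x_i+0.6\,G_i\mathbb B\subset z_i+Q_i\mathbb B,\qquad z_i+2Q_i\mathbb B\subset x_i+3G_i\mathbb B .
$$

On the last set, $\Delta\{G(\cdot),Q_i\}\le3/R$. This proves both property (c) and (5.1).

*Step (ii). Poisson notation.* Replace the sample by a Poisson process $\Xi$ of intensity $nf$, keeping all the formulae of Section 3. Fix any patchwork. Put $e=\tilde f_\pi-f$, $e^{-i}=\tilde f_\pi^{-i}-f$ and

$$
\mathrm{ISE}=\int e^2,\qquad \mathcal M=E(\mathrm{ISE}),\qquad Z=n^{-1}\sum_ie^{-i}(X_i)-\int ef .
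$$

Then

$$
\mathrm{CV}+2n^{-1}\sum_if(X_i)-\int f^2=\mathrm{ISE}-2Z, \tag{5.3}
$$

and the terms added to CV do not depend on $\pi$.

On $S$, let $b(x)$ be the bias of the untruncated estimator and $\xi(x)$ its deviation from its mean. Off $S$, put $b=-f$ and $\xi=0$. Both $f$ and $f+b$ lie in $[-B^*,B^*]$, so $|e|\le|b+\xi|$ and $|e-b|\le|\xi|$. Also $n\int E\xi^2\le C\int_S|H_\pi|^{-1}\le CR^dN$. Hence

$$
\mathcal M\le\int(b^2+E\xi^2),\qquad n\int b^2\le C(n\mathcal M+R^dN). \tag{5.4}
$$

*Step (iii). Concentration for one patchwork.* We prove that, for $Y=nZ$ and for $Y=n(\mathrm{ISE}-\mathcal M)$,

$$
Ee^{tY}\le\exp\{Ct^2(n\mathcal M+R^dN)\},\qquad|t|\le c. \tag{5.5}
$$

Choose a maximal family of points $y_k\in S$ whose windows $y_k+H_k\mathbb B$ are disjoint, where $H_k=H_\pi(y_k)$. Comparing volumes within each doubled patch shows that there are at most $(2R)^dN$ of them.

By (c) and maximality, the sets $y_k+4H_k\mathbb B$ cover $S$. Partition $S$ into Borel cells $J_k\subset y_k+4H_k\mathbb B$. For $x\in J_k$ we have $\Delta\{H_\pi(x),H_k\}\le1$, and the window at $x$ lies in $D_k=y_k+7H_k\mathbb B$. If $D_k$ meets $D_l$, then $\Delta(H_k,H_l)\le1$, again by (c). Since the windows at the $y_l$ are disjoint, each $D_k$ meets at most $C$ others.

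Fix $k$. Put $\mu=n|H_k|$, $v_k=1+n\int_{J_k}b^2$ and

$$
Y_k=\sum_{X_i\in J_k}e^{-i}(X_i)-n\int_{J_k}ef,\qquad Y_k'=n\int_{J_k}(e^2-b^2).
$$

These variables depend only on the points in $D_k$. Mecke's identity,

$$
E\sum_ih(X_i,\Xi\setminus X_i)=n\int Eh(x,\Xi)f(x)\,dx
$$

(Last and Penrose 2018, Chapter 4), gives $EY_k=0$. Writing $\|\cdot\|_p$ for the $L^p$ norm of a random variable, we claim that for even $p$,

$$
\|Y_k\|_p+\|Y_k'\|_p\le C\{(pv_k)^{1/2}+p\}. \tag{5.6}
$$

Let $\nu$ be the number of points in $D_k$. It is Poisson with mean at most $7^dB|\mathbb B|\mu$, so $\|\nu-E\nu\|_p\le C\{(p\mu)^{1/2}+p\}$. Since $e$, $e^{-i}$ and $b$ are bounded,

$$
|Y_k|+|Y_k'|\le C(\mu+\nu).
$$

This proves (5.6) when $p\ge\mu$.

Suppose that $p<\mu$. The event $\nu>2\cdot7^dB|\mathbb B|\mu$ has probability at most $e^{-c\mu}$. By the Cauchy–Schwarz inequality, it contributes at most $C\mu e^{-c\mu/(2p)}\le Cp$ to the norms in (5.6). Outside this event no truncation occurs on $J_k$, even with a point omitted, by the choice of $B^*$. There,

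$$
Y_k=I_1(b1_{J_k})+I_2(g),\qquad Y_k'=I_1(h)+n\int_{J_k}\xi^2 .
$$

Here $I_1$ and $I_2$ are the single and the off-diagonal double integral against $\Xi-nf$, and

$$
g(y,z)=n^{-1}1_{J_k}(y)K_{H_\pi(y)}(y-z),\qquad h(z)=2\int_{J_k}b(y)K_{H_\pi(y)}(y-z)\,dy .
$$

Both $b1_{J_k}$ and $h$ are bounded by $C$, and both have squared $L^2(nf)$ norm at most $Cv_k$. Bernstein's inequality therefore bounds the two single integrals by the right side of (5.6).

For the other two terms we use the following inequality. If $j=1$ or $2$, and $\gamma$ is bounded and supported on $D_k^j$, then for even $p$,

$$
\|I_j(\gamma)\|_p\le\sup|\gamma|\ \|\nu-E\nu\|_{jp}^j .
$$

To prove it, first let $\gamma$ be a step function, vanishing on the diagonal blocks if $j=2$. Expand the $p$th power, and note that all mixed moments of independent centred Poisson variables are nonnegative. The general case follows by $L^2$ approximation and Fatou's lemma.

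Since $|g|\le C/\mu$ and $p<\mu$, this gives $\|I_2(g)\|_p\le Cp$. It also gives $\|\xi(y)\|_{2p}^2\le Cp/\mu$ on $J_k$. Minkowski's inequality then shows that $\|n\int_{J_k}\xi^2\|_p\le Cp$, and (5.6) is proved.

A centred variable whose even moments obey the bound in (5.6), with $v_k\ge1$, has moment generating function at most $\exp(Ct^2v_k)$ for $|t|\le c$ (Boucheron, Lugosi and Massart 2013, Theorem 2.3). This applies to $Y_k$ and to $Y_k'-EY_k'$. The remaining part of $nZ$ is $I_1(b1_{S^c})$, which satisfies the same bound with $n\int_{S^c}b^2$ in place of $v_k$.

Colour the cells with at most $C$ colours, so that sets $D_k$ of the same colour are disjoint. Use independence within each colour and Hölder's inequality between colours, as in Janson (2004). Together with (5.4), this proves (5.5).

*Step (iv). Selection.* There are at most $n^C$ roots, $R^C$ moves, and $4^N$ nondecreasing parent sequences. So at most $\exp\{C(N\log R+\log n)\}$ patchworks have size $N$.

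Apply Markov's inequality to (5.5), with $|t|$ a small multiple of $\theta$, and sum over patchworks. With probability at least $1-n^{-2}$, every patchwork satisfies

$$
|\mathrm{ISE}-\mathcal M|+2|Z|\le\frac\theta8\Big(\mathcal M+\frac{R^dN}n\Big)+\frac{C(N\log R+\log n)}{\theta n}
\le\frac\theta8\mathcal M+\frac14\mathrm{pen}+\ell, \tag{5.7}
$$

where $\ell=C\log n/(\theta n)$. The last inequality holds because $R^{2/3}\log R=o(R^d)$.

On this event, (5.3) and the definition of $\hat\pi$ give, for every $\pi$,

$$
(1-\tfrac\theta8)\mathcal M(\hat\pi)+\tfrac34\mathrm{pen}(\hat\pi)\le(1+\tfrac\theta8)\mathcal M(\pi)+\tfrac54\mathrm{pen}(\pi)+2\ell .
$$

A second use of (5.7) yields

$$
\mathrm{ISE}(\hat\pi)\le(1+\theta)\mathcal M(\pi)+2\,\mathrm{pen}(\pi)+4\ell. \tag{5.8}
$$

Now condition on $\Xi$ having exactly $n$ points, an event of probability at least $(3\sqrt n)^{-1}$. It follows that (5.8) holds for the original sample, except with probability at most $3n^{-3/2}$. For any sample of size $n$, the bounded overlap of the $D_k$ gives

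$$
\int\tilde f_\pi^2\le B^*\int|\tilde f_\pi|\le Cn^{-1}\sum_k\#\{i:X_i\in D_k\}\le C .
$$

Thus $\mathrm{ISE}\le C$ always, and the exceptional event adds at most $C/n$ to the risk.

*Step (v). Completion.* Take $\pi$ from Step (i). If its size exceeds $n$, then $\theta\int_VU\ge c\,\theta R^d\ge c$, and (3.1) follows from $\mathrm{ISE}\le C$. Otherwise we may use $\pi$ in (5.8).

By (2.1) and (5.1), for $x\in S$,

$$
|K_{H_\pi(x)}-K_{H(x)}|\le CR^{-1}|H(x)|^{-1}1_{2H(x)\mathbb B}.
$$

Both kernels reproduce polynomials of degree less than $r$. Their biases therefore differ by at most $C\omega/R$, and their Poisson variances differ by at most $C/(Rn|H|)$. The Poisson variance exceeds the fixed-sample variance by $n^{-1}(K_H*f)^2$, which is at most $Cn^{-1}(f^2+\omega^2)$. So, by (5.4),

$$
\mathcal M(\pi)\le\int_V\mathrm{MSE}+CR^{-1}\int_VU+\int_{A^c}f^2+C/n .
$$

Finally, $\mathrm{pen}(\pi)\le C\theta\int_VU$ by (5.1), and $\mathrm{MSE}\le CU$. Substituting in (5.8) proves (3.1). ∎

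### 5.2. Proof of Theorem 2.

*Step (i). Windows of a log-concave density.* For $f(x)>0$ and $0<\delta\le1$, let

$$
W_\delta(x)=\{u:\kappa(x,u)\le\delta\}.
$$

For uniform densities these are the Macbeath regions, translated to the origin; see Bárány and Larman (1988). Since $1/f$ is convex, $\kappa(x,\cdot)$ is convex and even, and it vanishes at the origin. So $W_\delta$ is a symmetric convex neighbourhood of $0$, and $W_\delta\subset W_{\delta'}\subset(\delta'/\delta)W_\delta$ for $\delta\le\delta'$.

Put $\alpha(u)=f(x)/f(x+u)$. Log-concavity gives $\alpha(u)\alpha(-u)\ge1$. Hence $\alpha+\alpha^{-1}\le2+\delta$ on $W_\delta$. In particular $\frac13\le\alpha\le3$ there, and $W_\delta$ is bounded.

Let $p$ be a subgradient of $\alpha$ at $0$, and put $\beta(u)=\alpha(u)-1-p\cdot u$. Then $\beta$ is convex and nonnegative, and $\beta(u)+\beta(-u)=\kappa(x,u)$. The identity $\alpha^{-1}=1-p\cdot u-\beta+(\alpha+\alpha^{-1}-2)$ shows that

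$$
|f(x+u)-f(x)(1-p\cdot u)|\le\delta f(x),\qquad u\in W_\delta(x). \tag{5.9}
$$

Next let $y=x+tw$, where $w\in W_\delta(x)$ and $0\le t\le c$. By log-concavity, $3^{-t}\le f(y)/f(x)\le3^t$. For $u\in W_\delta(x)$, convexity gives

$$
\beta\{tw+(1-t)u\}+\beta\{tw-(1-t)u\}-2\beta(tw)\le2t\delta+(1-t)\delta .
$$

Thus $\kappa\{y,(1-t)u\}\le3^t(1+t)\delta$, which implies the first inclusion in

$$
e^{-Ct}W_\delta(x)\subset W_\delta(y)\subset e^{Ct}W_\delta(x). \tag{5.10}
$$

That inclusion gives $x\in y+2tW_\delta(y)$. Exchanging $x$ and $y$ then proves the second.

*Step (ii). The balanced windows vary slowly.* Put $F_x(\delta)=nf(x)^2\delta^2|W_\delta(x)|$. This is continuous in $\delta$, and $F_x(\delta)/\delta^2$ is nondecreasing. Define

$$
\delta(x)=\max\{\delta\le1:F_x(\delta)\le1\},\qquad W(x)=W_{\delta(x)}(x).
$$

Every matrix $H$ has either $\kappa(x,H)\ge\delta(x)$ or $H\mathbb B\subset W(x)$. Since $F_x\{\delta(x)\}\le1$, it follows that

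$$
\rho(x)\ge c\,f(x)^2\delta(x)^2. \tag{5.11}
$$

Let $y\in x+tW(x)$ with $t\le c$. By (5.10), the values of $F_y$ and $F_x$ at $\delta(x)$ agree to within a factor $e^{Ct}$. The monotonicity of $F_y(\delta)/\delta^2$ shows that the same is true of $\delta(y)$ and $\delta(x)$. Hence

$$
e^{-Ct}W(x)\subset W(y)\subset e^{Ct}W(x).
$$

Let $G(x)$ be the square root of the covariance matrix of the uniform law on $W(x)$. Then $cG\mathbb B\subset W\subset CG\mathbb B$, as for any symmetric convex body. Integrating squares of linear functions over the nested sets above shows that $G$ satisfies (2.4) with $L=C$.

Put $H=c_0R^{-2}G$, with $c_0$ small. This field is continuous and satisfies the inequality in (2.2). By (5.9),

$$
U\{x,H(x)\}\le C_R\big\{f(x)^2\delta(x)^2+(n|W(x)|)^{-1}\big\}. \tag{5.12}
$$

*Step (iii). The sets $A$ and $V$.* Define

$$
q(x)=\int\min\{f(x+u),f(x-u)\}^2\,du .
$$

The integrand is jointly log-concave in $(x,u)$. By Prékopa's theorem that marginals preserve log-concavity, $q$ is log-concave.

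As a function of $u$, the minimum is log-concave and at most $f(x)$. It is at least $f(x)/3$ on $W_1(x)$, and at most $2f(x)/3$ outside it. It is therefore at most $(2/3)^kf(x)$ outside $kW_1(x)$. Consequently

$$
q(x)\asymp f(x)^2|W_1(x)| .
$$

Let $A=\{q\ge1/n\}$, a convex set, and let $V=\{q\ge c_1/n\}$. For small $c_1$, (5.10) with $\delta=1$ shows that $V$ contains the ellipsoids required in (2.2).

On $V$ we have $F_x\{\delta(x)\}\ge c$, so (5.11) and (5.12) give $U\le C_R\rho$. Off $A$ we have $\delta(x)\ge c$ wherever $f(x)>0$, so $f^2\le C\rho$.

It remains to check (2.3). The ball of radius $(2B)^{1/2}$ about the origin has probability at least $\frac12$. Since $f\le B$, the convex set $\{f\ge c\}$ meets this ball in volume at least $c$. It therefore contains a ball of radius $c$, with centre $x_0$ satisfying $|x_0|\le C$.

It follows that $q(x_0)\ge c$ and $W_1(x_0)\supset c\mathbb B$. Also $|W_1(x_0)|\le3/f(x_0)\le C$. So $W_1(x_0)\subset C\mathbb B$ and $\delta(x_0)\ge cn^{-1/2}$. Thus (2.3) holds for $n\ge n_0(R)$, and Theorem 1 gives the result. Smaller $n$ are covered by the bound $\mathrm{ISE}\le C$. ∎

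### 5.3. Proof of Theorem 3.

*Step (i). A volume inequality.* Let $\Psi$ be convex and bounded on a bounded open convex set $\Omega$, and $+\infty$ elsewhere. With $e_1,\dots,e_d$ the coordinate vectors, put

$$
\begin{aligned}
W^\Psi_\delta(x)&=\{u:\Psi(x+u)+\Psi(x-u)-2\Psi(x)\le\delta\},\\
\Omega(\delta,s)&=\{x\in\Omega:\Psi(x\pm se_j)\le\Psi(x)+\delta\text{ for all }j\}.
\end{aligned}
$$

We claim that

$$
\int_{\Omega(\delta,s)}|W_\delta^\Psi(x)|^{-2}\,dx\le Cs^{-d}. \tag{5.13}
$$

The proof changes variables through the gradient of a logarithmic Laplace transform, a device taken from Klartag (2006).

Dividing $\Psi$ by $\delta$, we may take $\delta=1$. Let $\Psi^*$ be the convex conjugate of $\Psi$, and put

$$
\Lambda(x)=\log\int\exp\{p\cdot x-\Psi^*(p)\}\,dp,\qquad x\in\Omega .
$$

The function $\chi(p)=\Psi(x)+\Psi^*(p)-p\cdot x$ is finite, convex, nonnegative and coercive. It vanishes at any subgradient $p_0$ of $\Psi$ at $x$. The probability density proportional to $e^{-\chi}$ has mean $\nabla\Lambda(x)$ and covariance matrix $\nabla^2\Lambda(x)$. In particular, $\nabla\Lambda$ is injective.

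Let $P=\{\chi\le1\}$. Convexity gives $\{\chi\le k\}\subset p_0+k(P-p_0)$ for $k\ge1$. Hence $\int e^{-\chi}\asymp|P|$, and

$$
|\nabla\Lambda(x)-p_0|\le C\operatorname{diam}P. \tag{5.14}
$$

The probability density is at least $c/|P|$ on $P$. Under the uniform law on a convex body, the standard deviation of a linear function is at least $c$ times its range. Therefore

$$
u^T\nabla^2\Lambda(x)\,u\ge c\,\sup_{p\in P}\{(p-p_0)\cdot u\}^2. \tag{5.15}
$$

Suppose that $u\notin W_1^\Psi(x)$. Replacing $u$ by $-u$ if necessary, we have $\Psi(x+u)-\Psi(x)-p_0\cdot u>\frac12$. Considering $t\le1$ and $t\ge1$ separately gives

$$
\Psi(x+tu)\ge\Psi(x)-1+t\,(p_0\cdot u+\tfrac12)\quad\text{for all real }t .
$$

Since $x$ is interior to $\Omega$, the Hahn–Banach theorem extends the right side to an affine minorant of $\Psi$ on $\mathbb R^d$. Its slope $p$ lies in $P$ and satisfies $(p-p_0)\cdot u=\frac12$.

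By (5.15), $W_1^\Psi(x)$ thus contains the ellipsoid $\{u:u^T\nabla^2\Lambda(x)u<c\}$. Hence

$$
|W_1^\Psi(x)|^{-2}\le C\det\nabla^2\Lambda(x).
$$

If $x\in\Omega(1,s)$, then $P\subset[-2/s,2/s]^d$, so $|\nabla\Lambda(x)|\le C/s$ by (5.14). Integrating the last display, and changing variables by $\nabla\Lambda$, proves (5.13).

*Step (ii). The upper bound.* By Theorem 2, it suffices to prove that $\int\rho\le Cr_n$.

For $\lambda=2^{-k}B$, $k\ge0$, consider the layer $\{\lambda/2<f\le\lambda\}$, assumed nonempty. Put

$$
\Omega=\{f>\lambda/2\},\qquad \Psi=\lambda/f\ \text{ on }\Omega,\qquad m=n\lambda^2|\Omega|\le2n\lambda .
$$

Then $0<\Psi<2$ on $\Omega$. On the layer $\Psi\ge1$, so $\kappa(x,u)\le\delta$ for $u\in W_\delta^\Psi(x)$. By John's theorem, that set contains a centred ellipsoid of comparable volume.

Make an affine change of variables after which $\Omega$ has volume $1$ and diameter at most $C$. The contribution of the layer to $n\int\rho$ is at most

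$$
C\int_\Omega\min\Big[m,\ \inf_\delta\big\{m\delta^2+|W_\delta^\Psi(x)|^{-1}\big\}\Big]dx. \tag{5.16}
$$

This is at most $Cm$. For $m\ge1$ we bound it more carefully.

Let $a_i$ be the volume of $\{x\in\Omega:\max_j|\partial_j\Psi|>2^i\}$ for $i\ge0$, and let $a_{-1}=1$. On each line, $\Psi$ has total variation at most $4$ within $\Omega$. Hence $\sum_i2^ia_i\le C$.

On a line in direction $e_j$, the set where $|\partial_j\Psi|\le2^i$ is an interval, up to a null set. Removing a length $2^{-i}\delta$ from each end of it shows that

$$
|\Omega\setminus\Omega(\delta,2^{-i}\delta)|\le a_i+C2^{-i}\delta. \tag{5.17}
$$

Let $I$ be the largest integer with $2^{I(d+1)}\le m^2$. For $0\le i\le I$, define

$$
w_i=2^ia_{i-1}+2^{-(I-i)/4},\qquad \delta_i=\Big\{\frac{2^{i(d+1)}}{m^2w_i}\Big\}^{1/(d+4)},\qquad \Omega_i=\Omega(\delta_i,2^{-i}\delta_i).
$$

Then $\sum w_i\le C$ and $\delta_i\le2^{-(I-i)/4}$. By (5.17), the set $T_i=\Omega_i\setminus\bigcup_{j<i}\Omega_j$ has volume at most $Cw_i2^{-i}$. The part of $\Omega$ lying in no $T_i$ has volume at most $C2^{-I}$, and contributes at most $Cm^{(d-1)/(d+1)}$ to (5.16).

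On $T_i$ take $\delta=\delta_i$. By (5.13) and the Cauchy–Schwarz inequality, $T_i$ contributes at most

$$
Cm\delta_i^2|T_i|+C|T_i|^{1/2}(2^i/\delta_i)^{d/2}\le Cm^{d/(d+4)}\,2^{i(d-2)/(d+4)}\,w_i^{(d+2)/(d+4)} .
$$

The sum over $i$ is at most $Cm^{1/5}$ when $d=1$, and at most $Cm^{(d-1)/(d+1)}$ when $d\ge3$. When $d=2$, Hölder's inequality gives

$$
m^{1/3}\sum_{i\le I}w_i^{2/3}\le Cm^{1/3}(I+1)^{1/3}\le Cm^{1/3}(\log n)^{1/3}.
$$

These bounds also dominate $m$ when $m<1$. Since $m\le2^{1-k}Bn$, the sum over layers is geometric, and $n\int\rho\le Cnr_n$.

*Step (iii). The lower bound.* In this step, constants depend only on $d$. We construct log-concave functions $g_\sigma\le2$, indexed by $\sigma\in\{0,1\}^J$ with $J\ge cnr_n$. They are supported in $\mathbb B$, and on $\frac12\mathbb B$ they coincide and are bounded below. The coordinates of $\sigma$ act on disjoint sets. When $\sigma$ and $\sigma'$ differ in one coordinate,

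$$
\int(g_\sigma-g_{\sigma'})^2\ge c/n,\qquad\int(g_\sigma^{1/2}-g_{\sigma'}^{1/2})^2\le C/n. \tag{5.18}
$$

Such a family suffices. The densities $f_\sigma=g_\sigma/\int g_\sigma$ belong to $\mathcal L$ for large $B$, and neighbouring ones have squared Hellinger distance at most $C/n$. Restriction to $\frac12\mathbb B$ shows that two normalizing constants differ by at most $C\|f_\sigma-f_{\sigma'}\|_{L^2}$. Hence

$$
\int(f_\sigma-f_{\sigma'})^2\ge c\int(g_\sigma-g_{\sigma'})^2\ge cn^{-1}\#\{j:\sigma_j\ne\sigma_j'\}.
$$

Under these two conditions, Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the minimax risk below by $cJ/n$.

Let $\zeta\ne0$ be a fixed smooth function supported in the open unit ball.

*Case 1: $d=1$.* Put $s=n^{-1/5}$. To the exponent of $e^{-x^2}1_{(-1,1)}$ add $\sigma_jcs^2\zeta\{(x-x_j)/s\}$, on order $s^{-1}$ disjoint subintervals of $(\frac12,1)$. For small $c$ the exponent remains concave, and (5.18) holds.

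*Case 2: $d\ge3$.* The unit ball has order $n^{(d-1)/(d+1)}$ disjoint caps of height $n^{-2/(d+1)}$, each with volume of order $1/n$. Let $g_\sigma$ be the indicator of the ball after removing the caps with $\sigma_j=1$.

These two constructions are classical. The next one accounts for the logarithm.

*Case 3: $d=2$.* On the open unit disc, start from $e^{-a\phi}$, where

$$
\phi(x)=-\log(1-|x|^2),\qquad a=1/\log n .
$$

For each dyadic $\varepsilon\in[n^{-1/2},\frac18]$, consider the annulus $\varepsilon<1-|x|<2\varepsilon$. On it, $e^{-a\phi}\asymp1$ and

$$
u^T\nabla^2\phi\,u\ge c\{\varepsilon^{-1}|u|^2+\varepsilon^{-2}(x\cdot u)^2\}. \tag{5.19}
$$

Put $s=(na^2\varepsilon^{3/2})^{-1/6}$, which tends to zero uniformly in $\varepsilon$. Divide the annulus into polar boxes, and place in each an ellipse with radial semi-axis $s\varepsilon$ and tangential semi-axis $s\varepsilon^{1/2}$. The number of disjoint ellipses obtained in this way is at least

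$$
cs^{-2}\varepsilon^{-1/2}=c(na^2)^{1/3}.
$$

On one such ellipse, write $u=(s\varepsilon u_1,s\varepsilon^{1/2}u_2)$ along its axes. There the radial coordinate of $x$ is at least $\frac12$, and the tangential coordinate is at most $s\varepsilon^{1/2}$ in absolute value. So the right side of (5.19) is at least $cs^2(u_1^2+u_2^2)$.

We may therefore add $\sigma_jcas^2\zeta$, in the coordinates of the $j$th ellipse, to $-a\phi$ without destroying concavity. Both integrals in (5.18) are then of order $a^2s^4\cdot s^2\varepsilon^{3/2}=1/n$. There are order $\log n$ annuli, so

$$
J\ge c(na^2)^{1/3}\log n=cn^{1/3}(\log n)^{1/3}. \qquad∎
$$

### 5.4. Proof of Theorem 4.

Let $A$ be a closed ball containing the support of $f$, and let $V$ be the concentric ball whose radius is larger by one. Constants may now depend on $f$, and in part (b) on its given representation.

*Part (a).* Let $G$ be a smooth field with values in $\mathcal G_k$, the compact convex set of symmetric matrices with eigenvalues in $[k^{-1},k]$. Put $H=n^{-1/(d+4)}G$. This field is $R$-slow for large $n$, whether $R$ is fixed or equal to $\log n$. Taylor expansion gives

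$$
n^{4/(d+4)}\int_V\mathrm{MSE}\to\int_Va\{x,G(x)\}\,dx,\qquad n^{4/(d+4)}\int_VU=O(1).
$$

By Theorem 1, both upper limits in (a) are at most $\int_Va\{x,G(x)\}\,dx$.

The function $a$ is uniformly continuous on $V\times\mathcal G_k$. So a step function with values in $\mathcal G_k$ comes arbitrarily close to the pointwise minimum over $\mathcal G_k$. Mollifying it, and using bounded convergence, shows that smooth fields do as well in integral. Letting $k\to\infty$ proves (a).

*Part (b).* Put $t=n^{-2/(d+1)}$, $h=n^{-1/(d+4)}$ and $\tau=t+|\psi|$. Define a positive definite field $G$ by

$$
G^{-2}=\tau^{-2}\nabla\psi\nabla\psi^T+(\tau^{-1}+h^{-2})I .
$$

Over a displacement $G(x)u$ with $|u|\le1$, the function $\psi$ changes by at most $C|u|\tau$, and $\nabla\psi$ changes by at most $C|u|\tau^{1/2}$. Hence (2.4) holds, and $H=c_0R^{-2}G$ is $R$-slow for small $c_0$ and large $n$.

Where $|\psi|\ge t$, the doubled window misses the edge, so $\omega\le Ch^2$. Elsewhere $\omega\le C$. The assumption on $\nabla\psi$ gives $|V\cap\{|\psi|\le s\}|\le Cs$ for all $s>0$. Moreover,

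$$
|G|^{-1}\le\begin{cases}C\tau^{-(d+1)/2},&\tau\le h^2,\\ Ch^{1-d}(\tau^{-1}+h^{-1}),&\tau>h^2.\end{cases}
$$

Integrating these bounds gives

$$
\int_VU\le C_R\big\{t+h^4+n^{-1}(t^{-(d-1)/2}+h^{-d})\big\}=O(n^{-2/(d+1)}).
$$

Theorem 1 completes the proof. ∎

## REFERENCES

BÁRÁNY, I. AND LARMAN, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35**, 274–291.

BARRON, A., BIRGÉ, L. AND MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Th. Rel. Fields* **113**, 301–413.

BOUCHERON, S., LUGOSI, G. AND MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

COHEN, A., DAHMEN, W., DAUBECHIES, I. AND DEVORE, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11**, 192–226.

DEVROYE, L. AND LUGOSI, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*. Birkhäuser, Boston.

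FAN, J., HALL, P., MARTIN, M. AND PATIL, P. (1993). On local smoothing of nonparametric curve estimators. Mimeo Series 2309, Institute of Statistics, University of North Carolina.

FENG, O.Y., GUNTUBOYINA, A., KIM, A.K.H. AND SAMWORTH, R.J. (2021). Adaptation in multivariate log-concave density estimation. *Ann. Statist.* **49**, 129–153.

GOLDENSHLUGER, A. AND LEPSKI, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

HÖRMANDER, L. (1979). The Weyl calculus of pseudo-differential operators. *Comm. Pure Appl. Math.* **32**, 359–443.

JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

KERKYACHARIAN, G., LEPSKI, O. AND PICARD, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Th. Rel. Fields* **121**, 137–170.

KIM, A.K.H. AND SAMWORTH, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.

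KLARTAG, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16**, 1274–1290.

KOROSTELEV, A.P. AND TSYBAKOV, A.B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

KUR, G., DAGAN, Y. AND RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

LAST, G. AND PENROSE, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

LEPSKI, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43**, 1178–1242.

LEPSKI, O., MAMMEN, E. AND SPOKOINY, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

LERASLE, M., MAGALHÃES, N. AND REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. arXiv:1511.02112.

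MIREBEAU, J.-M. (2010). *Adaptive and Anisotropic Finite Element Approximation: Theory and Algorithms*. Thesis, Université Pierre et Marie Curie. arXiv:1101.1555.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285–1297.

TERRELL, G.R. AND SCOTT, D.W. (1992). Variable kernel density estimation. *Ann. Statist.* **20**, 1236–1265.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
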